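\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\nmin}{\underline{n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Probabilistic Reachability of Stochastic Networks:\\ Local Bounds and a Threshold for Size Independence}
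\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic reachable set of Jafarpour, Liu and Chen has a noise buffer that grows like the square root of the total state dimension. We determine the worst-case buffer needed by one part of a nonlinear network. We consider Lipschitz It\^o systems with bounded diffusion whose Jacobian obeys structural constraints, such as matrix measure, gain and sparsity bounds, that leave the damping inside each node unrestricted. The deviation of any group of nodes at a given time is bounded through a deterministic system with one state per node and convex reachable sets. If every node has at least $\nmin\ge2$ states, the mean-square bound is exact up to the factor $1-1/\nmin$, and the confidence radius is optimal within a factor of $4$ at all confidence levels of at least $1/2$. For contracting networks of such nodes on any connected undirected graph, we evaluate the worst long-run mean square within a factor of $8$. The dimension is replaced by a count of states discounted by $\rho^2$ per edge, with $\rho$ explicit. On graphs of maximum degree $\Delta\ge3$, a per-node buffer independent of the network size exists if and only if $(\Delta-1)\rho^2<1$. Linear networks have no such threshold.
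\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, stochastic networks, contraction theory
\end{IEEEkeywords}

\section{Introduction}

Many systems that need safety certificates are networks, for example vehicle platoons, power grids and robot teams. Their constraints are usually local. A vehicle must keep its distance from the next one, however long the platoon is. A useful reachability method should therefore describe the states that a few agents can reach, without charging them for the noise of the whole network.

For general nonlinear stochastic systems, Jafarpour, Liu and Chen \cite{JLC} reduced probabilistic reachability to deterministic reachability. Improving on the second-moment analysis of \cite{PTS}, they showed that a noisy trajectory lies, with probability $1-\delta$, within a distance of order $\sqrt{\Psi_t(n+\log(1/\delta))}$ of its noise-free counterpart. Here $n$ is the state dimension, and $\Psi_t$ depends on the contraction rate and the noise level. Later work treats discrete time \cite{LJCd}, whole trajectories \cite{LJCt} and time-varying metrics \cite{LMYC}. A related radial comparison appears in \cite{PMS}. These results bound a norm of the full state. Applied to a single agent, the radius of \cite{JLC} still grows like $\sqrt n$.

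Size-independent estimates have come from two directions. The first is hierarchical contraction and scalable input-to-state stability \cite{RBS,BK}, where the damping of the nodes must dominate their couplings. The second is spatial decay in sparse systems \cite{DMS,SAZ}. It has been used to bound the marginal discretization bias of Langevin samplers under sufficient conditions on the growth of graph neighborhoods \cite{CCNW,LZ}. To our knowledge, neither direction identifies the worst-case effect of noise on one agent.

In this work we identify it. The available information about the Jacobian is encoded by a \emph{coupling class} (Definition~\ref{def:class}). To each class we attach a deterministic \emph{energy network} with one state per node, which bounds the deviation of every group of nodes (Theorem~\ref{thm:upper}). Our main result is the converse (Theorem~\ref{thm:lower}). When each node has at least $\nmin\ge2$ states, every trajectory of the energy network, scaled by $1-1/\nmin$, is reproduced to any accuracy by a stochastic network in the class. The bound is thus tight for every class, group of nodes and time.

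We then analyze the energy network on an arbitrary connected undirected graph (Theorem~\ref{thm:graph}). For contracting systems, the quantity that replaces $n$ is the growth series of the graph at an explicit point. For nodes with at least two states, this gives a sharp threshold between size-independent buffers and buffers that grow as a power of the network size (Corollary~\ref{cor:threshold}). The same threshold holds for gradient systems with isotropic noise and a fixed condition number (Proposition~\ref{prop:gibbs}).

Two observations drive the proofs. First, although the dynamics are nonlinear, their possible energy flows can be superposed. This convexity resembles the one behind lossless S-procedures \cite{MT}. Second, a non-expanding nonlinearity inside a node can turn noise into a steady force without losing energy, much like the entropic force in a channel of varying width \cite{Zw}. We also use two standard tools: exponential weights \cite{CT}, and concentration by change of measure \cite{DGW,Le}.

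Section~\ref{sec:prelim} introduces coupling classes, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:limit} examines the existing bound. Section~\ref{sec:main} proves the local bound and its tightness, and Section~\ref{sec:prs} turns it into reachable sets. Section~\ref{sec:case} contains three case studies. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
A network has $N$ nodes. Node $j$ has state $x^j\in\R^{n_j}$, and $x=(x^1,\dots,x^N)\in\R^n$. For a nonempty set $S$ of nodes, $x^S=(x^j)_{j\in S}$ and $n_S=\sum_{j\in S}n_j$. We put $\nmin=\min_jn_j$.

The Euclidean and spectral norms are written $\|\cdot\|$. The $j$th unit vector of $\R^N$ is $\one_j$. The product $\circ$, quotients and square roots of vectors act entrywise, and $a_+=\max(a,0)$. The symmetric and skew-symmetric parts of a matrix are $\sym A$ and $\skw A$.

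\subsection{Matrix Measure and Coupling Classes}
The matrix measure of $A$ is $\mu(A)=\lambda_{\max}(\sym A)$. To record finer information about a Jacobian $J\in\R^{n\times n}$, we look along one direction in each node. A \emph{frame} is a block-diagonal matrix $E\in\R^{n\times N}$ whose $j$th block is a unit vector in $\R^{n_j}$. The $N\times N$ matrices $E^\top JE$ are the \emph{compressions} of $J$.

\begin{definition}[Coupling class]\label{def:class}
A nonempty closed set $\cA\subseteq\{A\in\R^{N\times N}:\mu(A)\le c\}$ is a coupling class with rate $c\in\R$ if the following hold.
\begin{enumerate}
\item[(i)] $A-\Theta\in\cA$ for all $A\in\cA$ and all diagonal $\Theta\succeq0$.
\item[(ii)] $D_1A_1D_1+D_2A_2D_2\in\cA$ for all $A_1,A_2\in\cA$ and all diagonal $D_1,D_2$ with $D_1^2+D_2^2=I$.
\end{enumerate}
\end{definition}

Condition (i) allows extra damping inside a node. Condition (ii) implies that the class does not fix the sign of an individual coupling. The following are the main examples.

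\emph{Unstructured class.} $\cA_c=\{A:\mu(A)\le c\}$. All compressions of $J$ lie in $\cA_c$ exactly when $\mu(J)\le c$.

\emph{Gain class.} Let $M$ have nonnegative off-diagonal entries. The class $\cA_M$ is defined by $A_{jj}\le M_{jj}$ and $|A_{ij}|\le M_{ij}$ for $i\ne j$. It has rate $\mu(M)$ and encodes the block bounds $\mu(J_{jj})\le M_{jj}$ and $\|J_{ij}\|\le M_{ij}$.

\emph{Graph class.} Let $\cG$ be a connected undirected graph on the nodes, and let $\alpha,\beta\ge0$ with $\alpha+\beta>0$. The class $\cA_\cG$ consists of the $A$ with $A_{ij}=0$ for distinct non-adjacent $i,j$ and
\begin{equation}\label{eq:graphclass}
\begin{gathered}
\mu(A)\le c,\qquad \|\skw A\|\le\beta,\\
\|\sym A-\Lambda\|\le\alpha\ \text{ for some diagonal }\Lambda.
\end{gathered}
\end{equation}
It covers every $J$ with this block sparsity and $\mu(J)\le c$ whose symmetric and skew parts are within $\alpha$ and $\beta$ of block-diagonal matrices. Thus $\alpha$ and $\beta$ measure reciprocal and non-reciprocal coupling. They may be much larger than $|c|$.

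To check (ii) in these examples, write the matrix in (ii) as $V^\top\diag(A_1,A_2)V$ with the isometry $V=[D_1\ D_2]^\top$. This operation preserves bounds on norms and matrix measures, and it maps diagonal matrices to diagonal matrices. It preserves the entrywise bounds by Cauchy--Schwarz. Finite intersections of coupling classes are again coupling classes.

\begin{lemma}[Superposition]\label{lem:cone}
Let $\cA$ be a coupling class that contains a matrix of norm at most $L$. Then $\cA$ is convex, $-LI\in\cA$, and
\[
\cC_L=\{(\xi\circ\xi,\ \xi\circ A\xi):\xi\in\R^N_{\ge0},\ A\in\cA,\ \|A\|\le L\}
\]
is a closed convex cone.
\end{lemma}

We call the two components of an element of $\cC_L$ its \emph{energy} and its \emph{power}.

\section{Reachability of Stochastic Networks}\label{sec:problem}

Consider a stochastic network and its noise-free version,
\begin{align}
dX_t&=f(X_t,u_t,t)\,dt+g_t(X_t)\,dW_t,\label{eq:sde}\\
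\dot x_t&=f(x_t,u_t,t).\label{eq:ode}
\end{align}
Here $W$ is a Wiener process and $u_t\in\mathcal U$ is a deterministic input. The coefficients are measurable. They are Lipschitz and of linear growth in $x$, uniformly in $u$ and on bounded time intervals. Two trajectories are \emph{associated} if they share the initial state and the input.

\begin{assumption}\label{as:1}
There are a coupling class $\cA$ with rate $c$ and a constant $\sigma>0$ such that, for all $u$ and $t$:
\begin{enumerate}
\item[(i)] for almost every $x$, all compressions of $D_xf(x,u,t)$ lie in $\cA$;
\item[(ii)] $g_t(x)g_t(x)^\top\preceq\sigma^2I_n$ for all $x$.
\end{enumerate}
\end{assumption}

We call such networks \emph{admissible}. For $\cA=\cA_c$ this is the assumption of \cite{JLC} with constant $c$ and $\sigma$. The noise may be correlated across nodes and may depend on the whole state.

\begin{definition}[Local $\delta$-PRS]
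Given an initial set $\mathcal X_0$, a set $\mathcal R\subseteq\R^{n_S}$ is a $\delta$-probabilistic reachable set of $S$ at time $t$ if $\P(X_t^S\in\mathcal R)\ge1-\delta$ for every $x_0\in\mathcal X_0$ and every input.
\end{definition}

By the separation strategy of \cite{JLC}, such a set can be obtained from a bound on the \emph{local deviation} $\|X_t^S-x_t^S\|$ of associated trajectories.

\begin{problem}\label{prob:1}
Given $\cA$, $\sigma$ and the node dimensions, find the infimum $r^*_{\delta,t}(S)$ of all $r$ such that
\[
\P(\|X_t^S-x_t^S\|\le r)\ge1-\delta
\]
for every admissible network and all associated trajectories.
\end{problem}

\section{Global Bound and Limitations}\label{sec:limit}

Put $\Psi_t=\sigma^2\int_0^te^{2cs}ds$. By \cite[Theorem 1]{JLC}, with probability at least $1-\delta$,
\begin{equation}\label{eq:global}
\|X_t-x_t\|\le\sqrt{\Psi_t(\varepsilon_1n+\varepsilon_2\log(1/\delta))},
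\end{equation}
where $\varepsilon_1,\varepsilon_2$ can be taken to be absolute constants. Linear systems attain this order, so nonlinearity costs nothing for the full state.

The situation for a part of the state is different. If $f$ is linear in $x$, then $X_t-x_t$ is centered with covariance at most $\Psi_tI_n$. Hence
\begin{equation}\label{eq:linear}
\E\|X_t^S-x_t^S\|^2\le n_S\Psi_t
\end{equation}
for every network size and every interconnection. Projecting \eqref{eq:global} onto $S$ gives $n$ in place of $n_S$.

We will see that this gap is real. In a nonlinear network, noise shifts the mean of each node, and the couplings can carry these shifts to one place and add them up.

\section{Probabilistic Bound on Local Deviation}\label{sec:main}

\subsection{Energy Network}

\begin{definition}[Energy network]
A trajectory of the energy network is an absolutely continuous curve $m:[0,t]\to\R^N_{\ge0}$ with $m(0)=0$ such that, almost everywhere,
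\begin{equation}\label{eq:energy}
\dot m=2\,\xi\circ A_s\xi+q(s),\qquad \xi=\sqrt m.
\end{equation}
The controls $A_s\in\cA$ and $q_j(s)\in[0,\sigma^2n_j]$ are bounded and measurable.
\end{definition}

By Lemma~\ref{lem:cone}, the trajectories form a convex set. We define
\begin{equation}\label{eq:Gamma}
\Gamma_t(S)=\sup\Big\{\sum_{j\in S}m_j(t): m\text{ is a trajectory of \eqref{eq:energy}}\Big\}.
\end{equation}
We also need the worst linear gain into $S$,
\begin{equation}\label{eq:PsiS}
\Psi_t(S)=\sup\|\eta_t^S\|^2,\quad \dot\eta=A_s\eta+\sigma b_s,\quad\eta_0=0.
\end{equation}
This supremum is over bounded measurable $A_s\in\cA$ and over $b$ with $\int_0^t\|b_s\|^2ds\le1$. Since $\mu(A_s)\le c$,
\[
\Gamma_t(S)\le n\Psi_t,\qquad\Psi_t(S)\le\Psi_t.
\]

\begin{lemma}[Reduction to one state per node]\label{lem:reduce}
Let $f$ satisfy Assumption~\ref{as:1}, fix an input, and write $f_s(x)=f(x,u_s,s)$. Let $G_sG_s^\top\preceq\sigma^2I_n$.
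\begin{enumerate}
\item[(i)] Let $X,Y$ be continuous adapted processes with $X_0=Y_0$, let $G$ be progressively measurable, and suppose
\[
d(X-Y)=(f_s(X)-f_s(Y))\,ds+G_s\,dW_s.
\]
Then $m_j(s)=\E\|X_s^j-Y_s^j\|^2$ is a trajectory of \eqref{eq:energy}.
\item[(ii)] If $\dot y=f_s(y)+G_sb_s$ and $y_0=x_0$, then
\[
\|y_t^S-x_t^S\|^2\le\Psi_t(S)\int_0^t\|b_s\|^2ds.
\]
\end{enumerate}
\end{lemma}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:1}, let $X_t$ and $x_t$ be associated trajectories. For every $S$ and $t>0$,
\[
\E\|X_t^S-x_t^S\|^2\le\Gamma_t(S).
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the local deviation is at most
\begin{equation}\label{eq:radius}
r_{\delta,t}(S)=\sqrt{\Gamma_t(S)}+\sqrt{2\Psi_t(S)\log(1/\delta)}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:reduce}(i) with $Y=x$.

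For the second, work on Wiener space and let $B$ be the event $\|X_t^S-x_t^S\|>r_{\delta,t}(S)$. Assume $\P(B)>0$ and put $\Q=\P(\cdot\,|B)$. We use F\"ollmer's theorem \cite{Le}: for $\Q\ll\P$ there is an adapted $b$ such that $\tilde W=W-\int b\,ds$ is a $\Q$-Wiener process and $\frac12\E_\Q\int\|b_s\|^2ds$ equals the relative entropy of $\Q$ with respect to $\P$. Here that entropy is $\log(1/\P(B))$.

Let $Y$ solve $\dot Y=f_s(Y)+g_s(X_s)b_s$ with $Y_0=x_0$. Then
\[
d(X-Y)=(f_s(X)-f_s(Y))\,ds+g_s(X_s)\,d\tilde W_s.
\]
Apply Lemma~\ref{lem:reduce}(i) under $\Q$, and Lemma~\ref{lem:reduce}(ii) to each path of $Y$. With Cauchy--Schwarz,
\begin{align*}
r_{\delta,t}(S)&<\E_\Q\|X_t^S-Y_t^S\|+\E_\Q\|Y_t^S-x_t^S\|\\
&\le\sqrt{\Gamma_t(S)}+\sqrt{2\Psi_t(S)\log(1/\P(B))}.
\end{align*}
Hence $\P(B)<\delta$.
\end{proof}

\subsection{Tightness of Probabilistic Bound}

In terms of the amplitudes $\xi$, equation \eqref{eq:energy} reads
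\[
\dot\xi=A_s\xi+q/(2\xi).
\]
It treats the noise as a deterministic force with perfectly coordinated signs. The next construction shows that this pessimism is justified.

Split the state of node $j$ as $(p_j,z_j)\in\R\times\R^{n_j-1}$. Let $A_s\in\cA$ with $\|A_s\|\le L$, and let $0\le q_j(s)\le\sigma^2(n_j-1)$, both measurable. For $K,\lambda>0$, the \emph{rectifier network} is
\begin{equation}\label{eq:rect}
\begin{aligned}
\dot p_j&=(A_sp)_j+F_K(p_j,\sqrt\lambda\|z_j\|),\\
dz_j&=-(\lambda+L)z_j\,ds+\sqrt{q_j/(n_j-1)}\,dW^j_s,
\end{aligned}
\end{equation}
where the $W^j$ are independent and
\[
F_K(p,y)=\max_{0\le k\le K}(2ky-k^2p).
\]
It starts at the origin, where its noise-free trajectory stays. The couplings between nodes are linear.

Inside a node, $F_K(p,y)=y^2/p$ when $p>0$ and $0\le y\le Kp$. In that region, the power $\lambda\|z_j\|^2$ removed from the noisy variable $z_j$ is handed in full to $p_j$.

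\begin{lemma}[Rectification]\label{lem:rect}
Let $\nmin\ge2$. The network \eqref{eq:rect} is admissible.

Let $\mathcal T=[0,T]$, or let $\mathcal T=[0,\infty)$ and $c<0$. Let $\zeta:\mathcal T\to\R^N$ be Lipschitz with entries bounded below by a positive constant, and put
\[
\varrho=\dot\zeta-A_s\zeta-q/(2\zeta).
\]
For every $\epsilon>0$ there are $K,\lambda$ such that, for all $t\in\mathcal T$,
\[
\E\|p(t)-\zeta(t)\|\le\epsilon+e^{ct}\|\zeta(0)\|+\int_0^te^{c(t-s)}\|\varrho(s)\|\,ds.
\]
\end{lemma}

Let $\mathsf z_\delta$ be defined by $\P(|Z|>\mathsf z_\delta)=\delta$ for a standard normal $Z$.

\begin{theorem}\label{thm:lower}
Let $\nmin\ge2$. For every coupling class, every $S$ and every $t>0$,
\begin{equation}\label{eq:exact}
(1-1/\nmin)\,\Gamma_t(S)\le\sup\E\|X_t^S-x_t^S\|^2\le\Gamma_t(S),
\end{equation}
where the supremum is over admissible networks and associated trajectories. For every $\delta\in(0,1)$,
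\begin{equation}\label{eq:lower}
r^*_{\delta,t}(S)\ge\max\Big\{\sqrt{(1-1/\nmin)\Gamma_t(S)},\ \mathsf z_\delta\sqrt{\Psi_t(S)}\Big\}.
\end{equation}
In particular, $r^*_{\delta,t}(S)\le r_{\delta,t}(S)\le4r^*_{\delta,t}(S)$ for $\delta\le1/2$.
\end{theorem}

\begin{proof}
\emph{1) The energy term.} Take a trajectory of \eqref{eq:energy} with $\|A_s\|\le L$, and multiply $m$ and $q$ by $1-1/\nmin$. Equation \eqref{eq:energy} still holds, and now $q_j\le\sigma^2(n_j-1)$. For $\theta>0$ define
\[
\zeta_j=\sqrt{m_j+\theta^2},\qquad D_s=\diag(\xi/\zeta),
\]
\[
\tilde A_s=D_sA_sD_s-L(I-D_s^2).
\]
Then $\zeta$ is Lipschitz and $\|\tilde A_s\|\le L$. Also $\tilde A_s\in\cA$, by Lemma~\ref{lem:cone} and Definition~\ref{def:class}(ii). We have
\begin{align*}
\dot\zeta&=D_sA_s\xi+q/(2\zeta),\\
(\tilde A_s\zeta)_j&=(D_sA_s\xi)_j-L\theta^2/\zeta_j.
\end{align*}
So the residual of $\zeta$ for the controls $(\tilde A_s,q)$ satisfies $|\varrho_j|\le L\theta$. Moreover $\zeta_j(0)=\theta$ and $|\zeta_j-\xi_j|\le\theta$.

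Apply Lemma~\ref{lem:rect} and let $\theta,\epsilon\to0$. This gives admissible networks with $x\equiv0$ and $\E\|p(t)-\xi(t)\|\to0$. The local deviation is at least $\|p^S(t)\|$, and $\|\xi^S(t)\|^2$ can be chosen arbitrarily close to $(1-1/\nmin)\Gamma_t(S)$. Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:exact} and the first bound in \eqref{eq:lower}.

\emph{2) The tail term.} Consider the linear network
\[
dp=A_sp\,ds+\sigma\,dW_s,\qquad \dot z_j=-Lz_j.
\]
Its compressions have the form $DA_sD-L(I-D^2)$, so it is admissible. The vector $p^S(t)$ is Gaussian, and its covariance is the $S$-block of the controllability Gramian of \eqref{eq:PsiS}. The supremum over $A_s$ of the largest eigenvalue of this block is $\Psi_t(S)$. This proves the second bound in \eqref{eq:lower}.

\emph{3) The factor $4$.} The normal hazard rate at $x>0$ is at most $x+1/x$. Hence $e^{2x^2}\P(|Z|>x)$ increases for $x^2\ge1/3$, and it exceeds $1$ at $x^2=\frac12\log2$. This gives $\sqrt{2\log(1/\delta)}\le2\mathsf z_\delta$ for $\delta\le1/2$. Therefore $r_{\delta,t}(S)\le(\sqrt2+2)r^*_{\delta,t}(S)$.
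\end{proof}

\begin{remark}
For the unstructured class, $\Gamma_t(S)=n\Psi_t$ for every $S$. To see this, use $A_s=cI$ and $q_j=\sigma^2n_j$ until just before time $t$. Then set $q=0$ and rotate $\xi$ onto a node of $S$ with a large skew-symmetric term. Thus, under the assumption of \cite{JLC} alone, a deviation of order $\sqrt{n\Psi_t}$ can appear in a single coordinate.
\end{remark}

\begin{remark}
The drift in \eqref{eq:rect} is Lipschitz but not smooth. Mollifying it preserves admissibility and changes the trajectories arbitrarily little. Theorem~\ref{thm:lower} therefore also holds for drifts that are smooth in $x$.
\end{remark}

\section{Probabilistic Reachable Set}\label{sec:prs}

Let $\overline{\mathcal R}{}_t^S$ contain $x_t^S$ for all trajectories of \eqref{eq:ode} that start in $\mathcal X_0$. Any deterministic reachability method can supply this set. Let $\mathcal B(r)$ be the centered ball of radius $r$, and let $\oplus$ denote the Minkowski sum.

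\begin{theorem}\label{thm:prs}
Under Assumption~\ref{as:1}, $\overline{\mathcal R}{}_t^S\oplus\mathcal B(r_{\delta,t}(S))$ is a $\delta$-PRS of $S$ at time $t$. The product
\[
\prod_{j=1}^N\Big(\overline{\mathcal R}{}_t^{\{j\}}\oplus\mathcal B\big(r_{\delta/N,t}(\{j\})\big)\Big)
\]
is a $\delta$-PRS of the whole network.
\end{theorem}

\begin{proof}
Write $X_t^S=x_t^S+(X_t^S-x_t^S)$ and apply Theorem~\ref{thm:upper}. For the product, take a union bound over the nodes.
\end{proof}

Whenever $\Gamma_t(\{j\})$ is bounded independently of $N$, all nodes are thus covered at once by buffers of order $\sqrt{\log N}$. The buffers depend on the class and not on the particular drift, so they need to be computed only once.

\section{Case Study of Probabilistic Reachability}\label{sec:case}

\subsection{Gain-based Probabilistic Reachability}

For the gain class, the optimization in \eqref{eq:Gamma} reduces to one ordinary differential equation.

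\begin{proposition}
For $\cA=\cA_M$, $\Gamma_t(S)=\sum_{j\in S}\bar m_j(t)$, where $\bar m$ is the maximal solution of
\[
\dot{\bar m}_j=2\sum_kM_{jk}\sqrt{\bar m_j\bar m_k}+\sigma^2n_j,\qquad\bar m(0)=0.
\]
\end{proposition}

\begin{proof}
The right side is continuous, has linear growth, and is nondecreasing in $\bar m_k$ for $k\ne j$. By the comparison theorem for quasimonotone systems \cite{LL}, a maximal solution exists and dominates every subsolution. Every trajectory of \eqref{eq:energy} is a subsolution, and $\bar m$ is itself a trajectory with $A_s=M$.
\end{proof}

\subsection{Graph-based Probabilistic Reachability}

The gain class ignores cancellations, so its bound can grow exponentially in time for a strongly coupled network that is in fact contracting. The graph class retains the contraction rate.

Let $d_j$ be the graph distance from node $j$ to $S$, and define
\[
H(\gamma)=c+\alpha(\cosh\gamma-1)+\beta\sinh\gamma.
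\]
If $c<0$, then $H$ has a unique positive zero $\gamma_*$. We put $\rho=e^{-\gamma_*}$, so that
\begin{equation}\label{eq:rho}
\alpha(1-\rho)^2+\beta(1-\rho^2)=2|c|\rho.
\end{equation}
In this case $\Psi_\infty=\sigma^2/(2|c|)$, and the \emph{effective dimension} of $S$ is
\begin{equation}\label{eq:neff}
\neff=\sum_{j=1}^Nn_j\,\rho^{2d_j}.
\end{equation}
It lies between $n_S$ and $n$.

\begin{lemma}[Exponential weights]\label{lem:weight}
Let $0\le\gamma_0\le\gamma$. Put $\omega_j=1$ on $S$ and $\omega_j=e^{-\gamma_0-\gamma(d_j-1)}$ off $S$. Put $\tau=e^{\gamma_0-\gamma}$ if $\gamma_0>0$, and $\tau=0$ otherwise. For all $A\in\cA_\cG$ and $\xi\in\R^N$,
\begin{multline*}
\sum_j\omega_j^2\xi_j(A\xi)_j\le H(\gamma)\sum_j\omega_j^2\xi_j^2\\
-(H(\gamma)-c)(1-\tau^2)\|\xi^S\|^2.
\end{multline*}
\end{lemma}

\begin{theorem}\label{thm:graph}
Let $\cA=\cA_\cG$. For every $c\in\R$, $t>0$ and $\gamma\ge0$,
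\begin{equation}\label{eq:anygamma}
\Gamma_t(S)\le\sigma^2\int_0^te^{2H(\gamma)s}ds\ \sum_jn_je^{-2\gamma d_j}.
\end{equation}
If $c<0$, the following also hold.
\begin{enumerate}
\item[(i)] For every admissible network and every $T>0$,
\[
\frac1T\int_0^T\E\|X_t^S-x_t^S\|^2dt\le4\Psi_\infty\neff.
\]
\item[(ii)] Let $\nmin\ge2$ and $\epsilon>0$. There is a time-invariant admissible network such that, at every sufficiently large $t$, with probability at least $1-\epsilon$,
\[
\|X_t^S-x_t^S\|^2\ge(1-\epsilon)(1-1/\nmin)\Psi_\infty\neff.
\]
\item[(iii)] The worst case over all times satisfies
\[
1\le\frac{\sup_t\Gamma_t(S)}{\Psi_\infty\neff}\le e\log\frac{en}{\neff}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) Upper bounds.} For a trajectory of \eqref{eq:energy}, let $V=\sum_j\omega_j^2m_j$. Lemma~\ref{lem:weight} with $\gamma_0=\gamma$ gives
\[
\dot V\le2H(\gamma)V+\sigma^2\sum_jn_je^{-2\gamma d_j}.
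\]
Since $V(0)=0$ and $V\ge\sum_{j\in S}m_j$, this proves \eqref{eq:anygamma}.

Now let $c<0$, $\gamma=\gamma_*$ and $\gamma_0=(\gamma_*-\frac12\log2)_+$. Then $\tau^2\le1/2$ and $\omega_j^2\le2\rho^{2d_j}$, so
\[
\dot V\le-|c|\sum_{j\in S}m_j+2\sigma^2\neff.
\]
Integrating and using Lemma~\ref{lem:reduce}(i) proves (i).

For the upper bound in (iii), put $a=1/\log(en/\neff)\le1$ and $\gamma=(1-a)\gamma_*$. Convexity gives $H(\gamma)\le ac$. H\"older's inequality gives
\[
\sum_jn_je^{-2\gamma d_j}\le\neff^{1-a}n^a\le e\,\neff.
\]
Inserting both in \eqref{eq:anygamma} gives the bound.

\emph{2) Lower bounds.} We build an equilibrium of \eqref{eq:energy} by superposition in $\cC_L$, with $L=|c|+2\alpha+\beta$. For adjacent nodes $i,k$, take $\xi=\rho\one_i+\one_k$ and
\[
A=cI-\alpha(\one_i-\one_k)(\one_i-\one_k)^\top+\beta(\one_i\one_k^\top-\one_k\one_i^\top).
\]
This matrix lies in $\cA_\cG$. With $\chi=|c|+\alpha(1-\rho)+\beta\rho>0$, we have $(A\xi)_k=-\chi$. By \eqref{eq:rho},
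\[
(A\xi)_i=-|c|\rho+\alpha(1-\rho)+\beta=\rho\chi.
\]
After rescaling, $\cC_L$ thus contains an element with power $\rho^2\one_i-\one_k$. In words, an edge can carry power with efficiency $\rho^2$.

Fix a node $j$ and a shortest path from $j$ to a node $o\in S$. Adding multiples of the edge elements along this path gives an element with power $\rho^{2d_j}\one_o-\one_j$. Add to it $\rho^{2d_j}/|c|$ times the element $(\one_o,c\one_o)$, which comes from $A=cI$. The result has power $-\one_j$ and energy at least $\rho^{2d_j}/|c|$ on $S$.

Multiply by $\sigma^2n_j/2$ and sum over $j$. By Lemma~\ref{lem:cone}, there are $A^*\in\cA_\cG$ and $\xi^*\ge0$ with
\begin{equation}\label{eq:equil}
2\xi_j^*(A^*\xi^*)_j=-\sigma^2n_j,\qquad\sum_{j\in S}(\xi_j^*)^2\ge\Psi_\infty\neff.
\end{equation}
The first identity holds for all $j$ and forces $\xi^*_j>0$.

Apply Lemma~\ref{lem:rect} on $[0,\infty)$ with $A_s=A^*$, $\zeta=\sqrt{1-1/\nmin}\,\xi^*$ and $q_j=(1-1/\nmin)\sigma^2n_j$. The residual vanishes, and Markov's inequality gives (ii).

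Finally, $m_j(s)=(1-e^{-\nu s})(\xi_j^*)^2$ solves \eqref{eq:energy} with $A_s=A^*$ and
\[
q_j=\nu e^{-\nu s}(\xi_j^*)^2+(1-e^{-\nu s})\sigma^2n_j.
\]
For small $\nu>0$ we have $q_j\le\sigma^2n_j$. Letting $s\to\infty$ gives the lower bound in (iii).
\end{proof}

Parts (i) and (ii) determine the worst long-run mean square on every connected graph within a factor of $8$. They also decide when reachability analysis can be scalable.

Fix $c<0$, $\alpha$, $\beta$, $\sigma$, $\delta$ and a common node dimension of at least $2$. Call a family of connected graphs \emph{size-independent} if $r^*_{\delta,t}(\{j\})$ is bounded over its graphs, their nodes and all times. Let $B_R$ be the supremum, over the family, of the number of nodes in a ball of radius $R$. Put $h=\limsup_{R\to\infty}R^{-1}\log B_R$.

\begin{corollary}[Threshold]\label{cor:threshold}
In this setting:
\begin{enumerate}
\item[(i)] A family is size-independent if $e^h\rho^2<1$, and is not if $e^h\rho^2>1$. It is size-independent for all $\alpha,\beta$ if and only if $h=0$.
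\item[(ii)] For $\Delta\ge3$, the family of all connected graphs with degrees at most $\Delta$ is size-independent if and only if $(\Delta-1)\rho^2<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, size independence is equivalent to boundedness of $\Gamma_t(\{j\})$. If $e^h\rho^2<1$, use \eqref{eq:anygamma} with $h/2<\gamma<\gamma_*$. If $e^h\rho^2>1$, then $B_R\rho^{2R}$ is unbounded. Hence $\neff$ is unbounded, and Theorem~\ref{thm:graph}(iii) applies. Since $\rho\to1$ as $\alpha+\beta\to\infty$, this proves (i).

In (ii), $e^h=\Delta-1$. The complete $\Delta$-regular tree of depth $R$ has $\Delta(\Delta-1)^{k-1}$ nodes at each distance $1\le k\le R$ from its center. So $\neff$ is also unbounded when $(\Delta-1)\rho^2=1$.
\end{proof}

Above the threshold, the center of such a tree has $\neff$ of order $N^a$, where
\[
a=\log((\Delta-1)\rho^2)/\log(\Delta-1).
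\]
For example, $\Delta=3$, $c=-1$, $\alpha=49.5$ and $\beta=0$ give $\rho=9/11$ and $a\approx0.42$. Every linear network on the same tree obeys \eqref{eq:linear}.

Lattices are always size-independent. For a box in $\mathbb Z^k$ and a single node, $\sum_je^{-2\gamma d_j}\le(\coth\gamma)^k$. For instance, take a chain with two states per node, $c=-1$, $\alpha=4$ and $\beta=0$. Then \eqref{eq:anygamma} with $\gamma=1/2$ gives $\Gamma_t(\{j\})<9\Psi_\infty$ for every length, in place of the global value $2N\Psi_\infty$.

\subsection{Gradient Networks}

The network \eqref{eq:rect} uses stiff node dynamics and degenerate noise. For gradient systems we can remove both features.

Consider $dX=-\nabla U(X)\,dt+\sqrt2\,dW$, where $\nabla U$ is Lipschitz and $I\preceq\nabla^2U\preceq\kappa I$ almost everywhere, with $\kappa>1$. Suppose that the blocks of $\nabla^2U$ vanish between distinct non-adjacent nodes of $\cG$. This network is admissible for $\cA_\cG$ with $c=-1$, $\alpha=(\kappa-1)/2$ and $\beta=0$. Thus $\Psi_\infty=1$ and
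\[
\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1),
\]
which is the classical decay rate for inverses of band matrices \cite{DMS}. Let $x_*$ minimize $U$, and let $\E_U$ denote expectation under the stationary density, which is proportional to $e^{-U}$.

\begin{proposition}\label{prop:gibbs}
Every such $U$ satisfies
\[
\E_U\|X^S-x_*^S\|^2\le4\neff.
\]
If $\nmin\ge2$, then for every $\cG$ and $S$ some such $U$ satisfies
\[
\|\E_UX^S-x_*^S\|^2\ge\frac{(1-1/\kappa)^2}{8\pi}(\neff-n_S).
\]
\end{proposition}

\begin{proof}
Start the network at $x_*$. By contraction its second moments converge to the stationary ones, so Theorem~\ref{thm:graph}(i) gives the upper bound.

\emph{1) The potential.} Give each $j\notin S$ an adjacent parent $j^-$ with $d_{j^-}=d_j-1$. This defines a forest rooted in $S$. For $j\notin S$, put $b_j=n_j\rho^{2d_j}$, and let $T_j$ be the sum of $b$ over $j$ and its descendants. For a root $o$, let $Z_o$ be the sum of $b$ over its descendants, and put $T_o=Z_o/(1-\rho)$.

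Put $w_j=\sqrt{T_j/T_{j^-}}$ and $s_j=\sum_{k:k^-=j}w_k^2$. Then $s_j=1-b_j/T_j$ off $S$, and $s_o=1-\rho$ at every root with descendants. For $j\notin S$ define
\[
\theta_j=\frac{\rho(1-s_j)}{1-\rho},\qquad a_j=\sqrt{\frac{\theta_j}{\alpha(n_j-1)}}.
\]
With node states $(p_j,z_j)$ as before, let
\begin{multline*}
U=\frac12\|x\|^2+\frac\alpha4\sum_{j\notin S}(p_j-w_jp_{j^-})^2\\
+\frac\alpha2\sum_{j\notin S}\sum_{l=1}^{n_j-1}\big[(z_{jl}-a_jp_j)_+^2+(-z_{jl}-a_jp_j)_+^2\big].
\end{multline*}
Then $x_*=0$, $\nabla^2U\succeq I$, and the Hessian has the required sparsity. The quadratic form of $\nabla^2U-I$ in a direction $(p,z)$ is at most
\[
\alpha\sum_j(1+s_j)p_j^2+2\sum_{j\notin S}\theta_jp_j^2+2\alpha\|z\|^2.
\]
By \eqref{eq:rho}, $\alpha=2\rho/(1-\rho)^2$, so $2\theta_j\le\alpha(1-s_j)$. Hence $\nabla^2U\preceq(1+2\alpha)I=\kappa I$.

\emph{2) The mean.} The identity $(z-v)_++(-z-v)_+=\max(|z|,|v|)-v$ gives, for $j\notin S$,
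\[
\partial_{p_j}U=\partial_jQ(p)-\alpha a_j\sum_l\max(|z_{jl}|,a_j|p_j|),
\]
while $\partial_{p_o}U=\partial_oQ(p)$ at the roots. Here
\[
Q(p)=\frac{\|p\|^2}2+\sum_{j\notin S}\Big[\frac\alpha4(p_j-w_jp_{j^-})^2+\frac{\theta_j}2p_j^2\Big].
\]
Fix a root $o$ with $Z_o>0$. Let $\phi_j=\rho^{d_j}\sqrt{T_j}$ on its tree and $\phi_j=0$ elsewhere. Since $\phi_j=\rho w_j\phi_{j^-}$, for $j\notin S$ we get
\[
\partial_jQ(\phi)=\phi_j\Big[1-\frac1{1-\rho}+\frac{\rho s_j}{1-\rho}+\theta_j\Big]=0,
\]
and $\partial_oQ(\phi)=(1+\rho)\phi_o$. We also have $\E_U\nabla U=0$ and $\phi^\top\nabla Q(p)=p^\top\nabla Q(\phi)$. Therefore
\[
(1+\rho)\phi_o\,\E_Up_o\ge\sum_{j\notin S}\phi_j\alpha a_j\sum_l\E_U|z_{jl}|.
\]

Given the other variables, $z_{jl}$ has an even density whose ratio to $e^{-\kappa z^2/2}$ is nondecreasing in $|z|$. Hence $\E_U|z_{jl}|\ge\sqrt{2/(\pi\kappa)}$. On the tree of $o$, the bound $n_j-1\ge n_j/2$ gives
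\[
\phi_j\alpha a_j(n_j-1)\ge b_j\sqrt{\frac{\alpha\rho}{2(1-\rho)}}.
\]
Combining these estimates,
\[
(\E_Up_o)^2\ge\frac{\alpha\rho\,Z_o}{\pi\kappa(1+\rho)^2}=\frac{(1-1/\kappa)^2}{8\pi}Z_o.
\]
Sum over the roots and use $\sum_oZ_o=\neff-n_S$.
\end{proof}

Thus, for nodes of a fixed dimension of at least $2$, the threshold $(\Delta-1)\rho^2<1$ also decides whether the mode of a strongly log-concave graphical model stays within a bounded distance of its mean at every node. For $\Delta=3$ the critical condition number is $(3+2\sqrt2)^2\approx34$.

\section{Conclusion}

We reduced the worst-case effect of noise on part of a nonlinear network to a convex deterministic reachability problem. The reduction is tight for every coupling class when the nodes have at least two states. For contracting networks on a graph, it gives an explicit effective dimension and the threshold at which size-independent buffers cease to exist.

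Three questions remain open here. The upper bounds hold for scalar nodes, but we have not shown that they are tight in that case. The explicit formula for the worst single time, Theorem~\ref{thm:graph}(iii), has a logarithmic gap. Finally, our confidence bounds concern one time, and tight local tubes around whole trajectories require further work.

\appendix
\subsection{Proof of Lemma~\ref{lem:cone}}
Taking $D_1,D_2$ to be multiples of $I$ shows that $\cA$ is convex. Taking $D_2=0$ shows that $\cA$ is invariant under conjugation by diagonal sign matrices. Averaging over the signs, the diagonal part of any $A\in\cA$ lies in $\cA$. If $\|A\|\le L$, Definition~\ref{def:class}(i) then gives $-LI\in\cA$.

The set $\cC_L$ is a cone by rescaling $\xi$. It is closed because $\{A\in\cA:\|A\|\le L\}$ is compact.

Take two elements, generated by $(\xi^{(1)},A_1)$ and $(\xi^{(2)},A_2)$. Put
\[
\xi_j=\sqrt{(\xi_j^{(1)})^2+(\xi_j^{(2)})^2}.
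\]
Choose diagonal $D_k$ with $D_k\xi=\xi^{(k)}$ and $D_1^2+D_2^2=I$. Then $A=D_1A_1D_1+D_2A_2D_2$ lies in $\cA$ and has norm at most $L$. Moreover,
\[
\xi\circ A\xi=\xi^{(1)}\circ A_1\xi^{(1)}+\xi^{(2)}\circ A_2\xi^{(2)}.
\]
So $\cC_L$ is closed under addition.

\subsection{Proof of Lemma~\ref{lem:reduce}}
Let $L$ be a Lipschitz constant of $f_s$ for $s\le t$. The matrices of norm at most $L$ whose compressions all lie in $\cA$ form a compact convex set $\mathcal J$. Every mollification of $f_s$ has its Jacobians in $\mathcal J$. Integrating along a segment and passing to the limit gives $f_s(x)-f_s(y)=J(x-y)$ for some $J\in\mathcal J$.

Write $x-y=E\xi$, with $E$ a frame and $\xi_j=\|x^j-y^j\|$. Then
\begin{equation}\label{eq:secant}
E^\top(f_s(x)-f_s(y))=A\xi
\end{equation}
for some $A\in\cA$ with $\|A\|\le L$.

(i) The Lipschitz bound gives finite second moments for $X-Y$. By It\^o's formula, $\dot m=2\E\varphi+q$, where
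\begin{align*}
\varphi_j&=\langle X^j-Y^j,f_s^j(X)-f_s^j(Y)\rangle,\\
q_j&=\E\operatorname{tr}(G_sG_s^\top)_{jj}\in[0,\sigma^2n_j].
\end{align*}
By \eqref{eq:secant}, the random pair $((\|X^j-Y^j\|^2)_j,\varphi)$ lies in $\cC_L$. By Lemma~\ref{lem:cone}, so does its mean $(m,\E\varphi)$. Thus $\E\varphi=\sqrt m\circ A_s\sqrt m$ for some $A_s\in\cA$ of norm at most $L$.

This equation is measurable in $s$ and continuous in $A_s$, which ranges over a compact set. Filippov's selection theorem \cite[Ch.~8]{AF} therefore provides a measurable choice of $A_s$.

(ii) Write $y_s-x_s=E_s\eta_s$, with a measurable frame and $\eta_j=\|y^j-x^j\|$. Then $\dot\eta=E_s^\top(\dot y-\dot x)$ almost everywhere. This includes the set where $\eta_j=0$, because the $j$th entries of both sides vanish almost everywhere on it. By \eqref{eq:secant} and the same selection theorem,
\[
\dot\eta=A_s\eta+E_s^\top G_sb_s.
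\]
Since $\|E_s^\top G_sb_s\|\le\sigma\|b_s\|$, the claim follows from \eqref{eq:PsiS}.

\subsection{Proof of Lemma~\ref{lem:rect}}
\emph{Admissibility.} The function $F_K$ is globally Lipschitz and vanishes at the origin. Consider the node field
\[
\Phi(p,z)=(F_K(p,\sqrt\lambda\|z\|),-\lambda z).
\]
Take two points with $p\ge p'$, and let $k$ attain the maximum at the first. Then
\[
F_K(p,\sqrt\lambda\|z\|)-F_K(p',\sqrt\lambda\|z'\|)
\]
is at most $2k\sqrt\lambda\|z-z'\|-k^2(p-p')$. It follows that
\begin{multline*}
\langle\Phi(p,z)-\Phi(p',z'),(p-p',z-z')\rangle\\
\le-\big(k(p-p')-\sqrt\lambda\|z-z'\|\big)^2\le0.
\end{multline*}
So $\sym D\Phi\preceq0$ almost everywhere.

Given a frame, let $D$ be the diagonal matrix of the first entries of its blocks. The corresponding compression of the Jacobian of \eqref{eq:rect} is $DA_sD-L(I-D^2)-\Theta$, with $\Theta\succeq0$ diagonal. It lies in $\cA$ by Definition~\ref{def:class} and Lemma~\ref{lem:cone}. The noise bound follows from $q_j\le\sigma^2(n_j-1)$.

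\emph{Approximation.} Below, $C$ denotes constants independent of $K$, $\lambda$ and time. Put $y_j=\sqrt\lambda\|z_j\|$. Each $z_j$ is a centered Gaussian vector with $\E\|z_j\|^2\le C/\lambda$, so $\E y_j^4\le C$.

The function $F_K$ is nonincreasing and $K^2$-Lipschitz in $p$. For $p>0$ and $y\ge0$,
\begin{equation}\label{eq:trunc}
0\le\frac{y^2}p-F_K(p,y)\le\frac{y^2}p\,1_{\{y>Kp\}}\le\frac{y^4}{K^2p^3}.
\end{equation}
Define $R_j=-\|z_j\|^2/(2\zeta_j)$ and $v=p-\zeta-R$. By It\^o's formula,
\[
dR_j=\Big[\frac{y_j^2-q_j/2}{\zeta_j}+\|z_j\|^2\Big(\frac L{\zeta_j}+\frac{\dot\zeta_j}{2\zeta_j^2}\Big)\Big]ds-d\mathcal M_j.
\]
Here $\mathcal M_j$ is a martingale whose quadratic variation has expected rate at most $C/\lambda$. Consequently
\begin{multline*}
dv_j=\big[(A_sv)_j+F_K(p_j,y_j)-F_K(p_j-v_j,y_j)\\
-\varrho_j+\varepsilon_j\big]ds+d\mathcal M_j,
\end{multline*}
with the error term
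\begin{multline*}
\varepsilon_j=(A_sR)_j+F_K(\zeta_j+R_j,y_j)-\frac{y_j^2}{\zeta_j}\\
-\|z_j\|^2\Big(\frac L{\zeta_j}+\frac{\dot\zeta_j}{2\zeta_j^2}\Big).
\end{multline*}
By \eqref{eq:trunc} and the Lipschitz bound in $p$,
\[
\E\|\varepsilon\|\le C\big(K^{-2}+(1+K^2)/\lambda\big).
\]

For $a>0$, apply It\^o's formula to $V=\sqrt{\|v\|^2+a^2}$. Its gradient has norm at most $1$, and its Hessian is at most $I/a$. The difference of the two $F_K$ terms in $dv_j$ has the sign of $-v_j$, so it contributes a nonpositive amount. Also $v^\top A_sv/V\le cV+|c|a$. Hence
\[
\frac d{ds}\E V\le c\,\E V+\|\varrho\|+|c|a+\E\|\varepsilon\|+\frac C{a\lambda}.
\]
Choose $K$, and then $\lambda$, so that the last two terms sum to at most $a$ and $\E\|R\|\le a$. Since $V(0)\le\|\zeta(0)\|+a$, Gr\"onwall's inequality gives the claimed bound, with $\epsilon$ replaced by
\[
a\Big(1+e^{ct}+(1+|c|)\int_0^te^{cs}ds\Big).
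\]
The bracket is bounded on $\mathcal T$. Taking $a$ small completes the proof.

\subsection{Proof of Lemma~\ref{lem:weight}}
For $\gamma=0$ the claim is $\mu(A)\le c$, so let $\gamma>0$. Write $B=\sym A$ and $\Omega=\skw A$. Let $\sum'$ denote the sum over ordered pairs $(i,j)$ with $d_j=d_i+1$. Entries with $|d_i-d_j|\ge2$ vanish.

We first show that every $x\in\R^N$ satisfies
\begin{equation}\label{eq:layers}
2{\sum}'B_{ij}x_ix_j\le\alpha\|x\|^2,\quad2{\sum}'\Omega_{ij}x_ix_j\le\beta\|x\|^2.
\end{equation}
For the first bound, put $\tilde x_j=(-1)^{d_j}x_j$. Then
\[
4{\sum}'B_{ij}x_ix_j=x^\top(B-\Lambda)x-\tilde x^\top(B-\Lambda)\tilde x,
\]
which is at most $2\alpha\|x\|^2$. For the second, put $\hat x_j=\mathrm i^{d_j}x_j$, where $\mathrm i^2=-1$. Then $\hat x^*\Omega\hat x=2\mathrm i\sum'\Omega_{ij}x_ix_j$, and its modulus is at most $\beta\|x\|^2$.

Now let $y=\omega\circ\xi$, and put $\gamma_r=\gamma$ for $r\ge1$. Grouping the entries $(i,j)$ and $(j,i)$ gives
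\begin{multline*}
\sum_j\omega_j^2\xi_j(A\xi)_j=y^\top Ay\\
+2{\sum}'y_iy_j\big[B_{ij}(\cosh\gamma_{d_i}-1)+\Omega_{ij}\sinh\gamma_{d_i}\big].
\end{multline*}
Define
\[
\tau_1=\frac{\cosh\gamma_0-1}{\cosh\gamma-1},\qquad\tau_2=\frac{\sinh\gamma_0}{\sinh\gamma}.
\]
Both are at most $\tau$, because $e^{-s}(\cosh s-1)$ and $e^{-s}\sinh s$ increase on $[0,\infty)$.

Apply the two bounds in \eqref{eq:layers} to the vectors obtained from $y$ by multiplying its entries on $S$ by $\tau_1$ and $\tau_2$, respectively. The primed sum, including its factor $2$, is then at most
\[
(H(\gamma)-c)\big(\|y\|^2-(1-\tau^2)\|y^S\|^2\big).
\]
Since $y^\top Ay\le c\|y\|^2$ and $y^S=\xi^S$, the lemma follows.

\end{document}
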